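\documentclass[10pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\So}{\Sigma^{\circ}}

\begin{document}

\begin{center}
{\LARGE The Prisoner's Dilemma with Every Strategy:\\[4pt]
Topological Mixing and the Outside Option \vspace{0.7cm}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Evolutionary models of the iterated prisoner's dilemma usually admit only a few strategies. We study the replicator dynamics on all pure strategies, without errors or mutation, using the weak topology on populations. When participation is compulsory the dynamics is topologically mixing if the survival probability $\beta$ exceeds an explicit threshold, and is not mixing below it. Above the threshold a generic population, in the sense of Baire category, passes arbitrarily close to every possible population. We then allow a permanent separation paying $z$ per round. For the usual payoffs $5,3,1,0$ and $1<z<3$, a generic population keeps returning arbitrarily close to both solitude and full cooperation if $\beta>2/(5-z)$. Below this value the long-run average payoff of every population with full support stays away from the cooperative level. Without the option the threshold is $1/2$, so the option narrows the range of parameters in which full cooperation evolves.

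\section*{Introduction}

Khodarinova and Webb \cite{KW} asked whether the freedom to end a partnership removes the barrier which prevents cooperation from spreading in the iterated prisoner's dilemma \cite{AH}. Working with three or four strategies, they found a range of intermediate outside payoffs for which every fully mixed population evolves to cooperation. They also remarked that a wide enough variety of strategies can remove the barrier by itself. Two questions remain. What does selection do when all strategies are allowed? Does the outside option still help?

The best known results for the unrestricted game are local. No pure strategy is evolutionarily stable \cite{BL}, and for patient players every equilibrium can be upset once a neutral mutant has drifted in \cite{GV}. In this paper we give a global result, which needs neither drift nor mutation. Above a sharp threshold for the survival probability, any two populations of the compulsory game are joined, to any accuracy in the weak topology, by a trajectory of the replicator dynamics \cite{TJ}. We prove a corresponding theorem for the game of \cite{KW}. For the payoffs used there, an intermediate outside option raises the threshold.

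\section*{The Model}

Play takes place in rounds $n=0,1,2,\dots$. In each round a player may break up ($B$), associate and cooperate ($C$), or associate and defect ($D$). If both associate, the outcomes $DC$, $CC$, $DD$, $CD$ (own move first) pay respectively
\[
t>r>p>s .
\]
If either chooses $B$, both receive $z$ in that round and in all later ones. The players survive each round with probability $\beta\in(0,1)$. This is the stochastic game of \cite{KW}, with the two decisions of a round written as one.

A \emph{history} $h$ is a finite sequence of outcomes from $\{CC,CD,DC,DD\}$. Its length is $|h|$, and $\bar h$ is the same history as the partner sees it. A \emph{strategy} $\sigma$ assigns $B$, $C$ or $D$ to each history. We use two strategy sets.

\begin{itemize}
\item The set $\Sigma$ of all strategies.
\item The set $\So$ of strategies which never choose $B$. These play the ordinary iterated prisoner's dilemma, which we call the \emph{compulsory game}.
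\end{itemize}

\noindent If $\sigma$ receives $u_n$ in round $n$ against $\rho$, its payoff is $\pi(\sigma,\rho)=(1-\beta)\sum_n\beta^nu_n$. Both strategy sets are compact and metrizable in the product topology, and $\pi$ is continuous.

It is convenient to have one word for the safe way of playing in the two games. To \emph{retreat} means to defect for ever in the compulsory game, and to break up in the game with an outside option $z>p$. Retreat guarantees a payoff of at least $m$ per round, where $m=p$ and $m=z$ respectively.

\section*{Evolutionary Dynamics}

A population is a probability measure on the strategy set. We write $\Delta(A)$ for the populations carried by $A$, and extend $\pi$ bilinearly. The replicator dynamics takes a population $\mu$, after evolutionary time $\tau$, to the population $\varphi_\tau\mu=\mu_\tau$ given by
\begin{equation}\label{RD}
\mu_\tau(d\sigma)=\frac{e^{U_\tau(\sigma)}\mu(d\sigma)}{\int e^{U_\tau}d\mu},
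\qquad \frac{dU_\tau}{d\tau}=\pi(\cdot,\mu_\tau),\qquad U_0=0 .
\end{equation}
For finite support this is the usual system $\dot x_i=x_i[\pi(i,x)-\pi(x,x)]$.

We give populations the weak topology, as in \cite{OR}. Here it has a simple meaning. Call the restriction of a strategy to histories of length less than $N$ its plan for the first $N$ rounds. A basic open set specifies the frequencies of these plans, for some $N$, up to some tolerance. The space of populations is compact and metrizable. The equation for $U_\tau$ is an ordinary differential equation in $C(\Sigma)$ whose right side is bounded, continuous in $\mu$ and uniformly Lipschitz in $U_\tau$. Hence $\varphi$ is a continuous flow, defined for all real $\tau$.

A property is \emph{generic} if it holds on a countable intersection of open dense sets. For example, a generic population has full support. Limit points of trajectories are taken as $\tau\to+\infty$. A population shows \emph{full cooperation} if its members play $CC$ with each other in every round, and \emph{mutual defection} if they play $DD$. Set
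\[
\beta_c=\max\left\{\frac{t-r}{t-p},\ \frac{p-s}{r-s}\right\}.
\]

\begin{theorem}\label{T1}
Consider the compulsory game.

\textup{(a)} If $\beta>\beta_c$, the dynamics is topologically mixing. More precisely, for any nonempty open sets $\U,\V\subset\Delta(\So)$ and every sufficiently large $T$, there is a population $\mu\in\U$ with finite support such that $\varphi_T\mu\in\V$. The populations which converge to full cooperation are dense, and so are those which converge to mutual defection.

\textup{(b)} If $\beta<\beta_c$, no trajectory has a limit point with full support, and the dynamics is not mixing.
\end{theorem}

Suppose that $\beta>\beta_c$. The sets $\bigcup_{T>n}\varphi_T^{-1}\V$, with $\V$ running through a countable base, are open and dense. Therefore \emph{the trajectory of a generic population has every population as a limit point}. It follows that no nonempty closed proper subset of $\Delta(\So)$ is Lyapunov stable. This excludes stable equilibria, stable polymorphisms, stable cycles and strange attractors other than the whole space. It also follows that a continuous function of the population which never decreases along trajectories is constant.

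The proof is given in appendices A, B and D, and rests on three observations. First, a small change makes any population play what is in effect a finitely repeated game, and selection then carries it to mutual defection. Second, reversing time and exchanging the names $C$ and $D$ gives another prisoner's dilemma. After a small change, the target population has therefore \emph{come from} mutual cooperation. Third, defection and cooperation are linked by populations of equalizers, against which all strategies earn the same payoff. A slightly altered equalizer penalizes one late move and rewards another. We mark all the strategies of the initial population with the first move, and all those of the target with the second. The equalizers then remove the former and bring in the latter, however they behave in the early rounds.

\section*{Introducing the outside option}

We now admit all of $\Sigma$, and take $p<z<r$. This is the range in which the outside option was found to assist cooperation in \cite{KW}. A trajectory \emph{tends to solitude} if the proportion of players who break up in round $0$ tends to one. The relevant condition on $\beta$ is
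\begin{equation}\label{C1}
\beta(t-z)>t-r .
\end{equation}
Our construction also uses
\begin{equation}\label{C2}
\beta(t-z)>(1-\beta)(t-p),\qquad \beta(t-r)>(1-\beta)(p-s).
\end{equation}
All three inequalities hold when $\beta$ is close to $1$. For the payoffs $(t,r,p,s)=(5,3,1,0)$ and $1<z<3$, condition (\ref{C1}) forces $\beta>1/2$, and (\ref{C2}) follows from it.

\begin{theorem}\label{T2}
Let $p<z<r$.

\textup{(a)} Suppose that \textup{(\ref{C1})} and \textup{(\ref{C2})} hold. Let $\U,\V\subset\Delta(\Sigma)$ be nonempty open sets, where $\V$ meets $\Delta(\So)$. For every sufficiently large $T$ there is a population $\mu\in\U$ with finite support such that $\varphi_T\mu\in\V$. The populations which converge to full cooperation are dense in $\Delta(\Sigma)$, and so are those which tend to solitude.

\textup{(b)} If $\beta(t-z)<t-r$, no trajectory with support $\Sigma$ has a limit point with support $\So$.
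\end{theorem}

See appendices C and D for the proof. In case (a) the limit points of a generic trajectory include every population of the compulsory game, and also a population in which everybody lives alone.

The visits to these states are long enough to dominate time averages. Write
\[
\Pi_T=\frac1T\int_0^T\pi(\mu_\tau,\mu_\tau)\,d\tau .
\]

\begin{corollary}
Let $(t,r,p,s)=(5,3,1,0)$. Consider either the compulsory game, with $m=1$, or the game with an outside option $m=z\in(1,3)$. If $\beta>2/(5-m)$, a generic population satisfies
\[
\liminf_{T\to\infty}\Pi_T=m,\qquad \limsup_{T\to\infty}\Pi_T=3 .
\]
If $\beta<2/(5-m)$, every population with full support satisfies $\limsup\Pi_T<3$.
\end{corollary}

\begin{proof}
Clearly $\Pi_T\le3$. By (\ref{RD}) we have $T\Pi_T=\log\int e^{U_T}d\mu$, and the functions $U_T/T$ are equicontinuous. So if $\mu$ has full support, $\Pi_T\ge U_T(\sigma)/T-o(1)$ for every $\sigma$. Taking $\sigma$ to retreat at once gives $\liminf\Pi_T\ge m$.

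Let $\beta>2/(5-m)$, and note that $\beta_c=1/2$. By the theorems, the open set on which $\Pi_T>3-1/n$ for some $T>n$ is dense. So is the open set on which $\Pi_T<m+1/n$ for some $T>n$. This proves the first claim.

If $\Pi_T\to3$ along a sequence, the average frequency of cooperation in round $0$ tends to one along it. Taking $\sigma$ to defect once and then retreat gives $3\ge5(1-\beta)+\beta m$, that is, $\beta\ge2/(5-m)$.
\end{proof}

For example, let $\beta=3/4$. In the compulsory game a generic population has spent almost all of its past close to full cooperation, at a sequence of times tending to infinity. With the outside option $z=5/2$ this happens to no population with full support.

\section*{Discussion}

Once all strategies are allowed, the barrier to cooperation in the compulsory game disappears for $\beta>\beta_c$, and so does the barrier to every other outcome. The closest earlier result is that of Garc\'{\i}a and van Veelen \cite{GV}, which extends the line of work begun in \cite{BL}. They construct paths out of every equilibrium which start with neutral drift, and observe movement between equilibria in simulations of finite populations. Theorem \ref{T1} lets both the origin and the destination be arbitrary, and joins them by one deterministic trajectory. Chaos has been observed numerically for small sets of strategies with errors and mutation \cite{NS,Y}. Very general flows can also be imitated by a specially designed payoff matrix \cite{AFP}. In our case the game is given, and mixing holds on its entire state space.

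Condition (\ref{C1}) appears in \cite{KW} as the condition for conditional cooperators to resist defectors. For the payoffs used there and $1<z<3$, it turns out to govern the global dynamics as well. It holds throughout region VII of that paper, where all interior trajectories of the small models end in cooperation. With every strategy present, a generic population in that region still approaches full cooperation, but it also loses it infinitely often. Our comparison concerns permanent separation with a fixed payoff. It does not apply to optional one-shot games \cite{HMHS}, or to models in which leaving brings a new partner \cite{GFGV} or a restart \cite{RLT}.

Several ingredients come from earlier work. Equalizers were introduced in \cite{BNS}, and the indifference they create is the basis of the equilibria in \cite{EV}. The number $\beta_c$ is the threshold for memory-one equalizers found in \cite{IM}. Lemma \ref{Ldefect} is a version of Cressman's theorem on the finitely repeated game \cite{C}, adapted to allow separation and to give integrability. Lemma \ref{Ljoin} is in the spirit of the exchange lemma \cite{JK}.

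The results depend on the weak topology, in which all members of a population may change their behaviour in very late rounds. They are consistent with theorems stating that a fixed resident strategy withstands a small share of invaders \cite{BS,DP}. Generic does not mean probable under any particular sampling scheme, and we give no bounds on the times or the numbers of strategies involved. We have not settled the threshold values of $\beta$ themselves, outside options $z\le p$, or payoffs for which (\ref{C1}) holds and (\ref{C2}) fails.

\section*{Appendix A}

This appendix contains five lemmas on the replicator dynamics. The letters $c$ and $K$ denote positive constants, independent of time, which may change from line to line. For a trajectory $x$, let $x_A(\tau)$ be the frequency of a strategy or set of strategies $A$. Let $X_A(\tau)$ be its integral over $[0,\tau]$, so that $X$ is a measure. Two strategies with positive frequency satisfy
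\begin{equation}\label{ratio}
\log\frac{x_\sigma(\tau)}{x_\rho(\tau)}=\log\frac{x_\sigma(0)}{x_\rho(0)}+\int[\pi(\sigma,\cdot)-\pi(\rho,\cdot)]\,dX(\tau).
\end{equation}
We call $A$ \emph{transient} if $X_A(\infty)<\infty$. Since $x_A$ is Lipschitz, this implies $x_A\to0$. We often use
\begin{equation}\label{tail}
\int_T^\infty x_Ae^{-cX_A}\,d\tau\le c^{-1}e^{-cX_A(T)} .
\end{equation}
In particular, a strategy whose frequency is at most $Kx_Ae^{-cX_A}$ is transient.

Say that $\sigma$ \emph{uses} $(h,a)$ if the player's own moves in $h$ are those prescribed by $\sigma$, and $\sigma(h)=a$. If $\sigma$ uses $(h,C)$, let $\sigma^h$ defect at $h$, retreat at all proper extensions of $h$, and agree with $\sigma$ elsewhere. Let $d_k$ be the history of $k$ rounds of $DD$, and $Z_k$ the set of strategies which use $(d_k,C)$. Let $\T_k$ consist of $d_k$ and all histories which begin with $d_k$ followed by an outcome other than $DD$.

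\begin{lemma}\label{Ldefect}
Consider the compulsory game or the game with $z>p$, and fix $k$. Suppose that, in a set carrying the population, there are only finitely many pairs $(\sigma,h)$ such that $h\in\T_k$ and $\sigma$ uses $(h,C)$. Suppose that $\sigma$ and $\sigma^h$ have positive frequency for each such pair. Then $Z_k$ is transient.
\end{lemma}

\begin{proof}
Let $W_C(h)$ be the $X$-measure of the strategies which use $(h,C)$, and $W(h)$ that of the strategies which use $(h,C)$ or $(h,D)$. We claim that if $h\in\T_k$, $W(\bar h)\to\infty$, and $\sigma$ uses $(h,C)$ and is not transient, then
\begin{equation}\label{claim}
x_\sigma\le Kx_{\sigma^h}e^{-cW(\bar h)} .
\end{equation}
Since $\sigma^h$ uses $(h,D)$, the claim implies that $W_C(h)\le\varepsilon W(h)+O(1)$ for every $\varepsilon>0$ whenever $W(\bar h)\to\infty$.

The claim is vacuous for long histories, and we use downward induction on $|h|$. The strategies $\sigma$ and $\sigma^h$ earn the same against opponents not counted in $W(\bar h)$. Against the others, $\sigma^h$ gains at least $\min\{t-r,p-s\}$ in round $|h|$, and earns at least $m$ in each later round. In a later round $\sigma$ earns at most $m$ unless the round is played and the opponent cooperates. In that case the opponent uses $(\bar g,C)$, where $g\in\T_k$ is a proper extension of $h$ and $\sigma$ is counted in $W(g)$. As $\sigma$ is not transient, $W(g)\to\infty$. The induction hypothesis for $\bar g$ gives
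\[
W_C(\bar g)\le\varepsilon W(\bar g)+O(1)\le\varepsilon W(\bar h)+O(1).
\]
Only finitely many $g$ occur. Taking $\varepsilon$ small, we obtain (\ref{claim}) from (\ref{ratio}).

Now take $h=d_k=\bar h$. If some $\sigma\in Z_k$ were not transient, (\ref{claim}) would apply to it, and (\ref{tail}) would make it transient.
\end{proof}

The remaining lemmas hold for any continuous payoff function. They can therefore be used in reversed time, which replaces $\pi$ by $-\pi$. A closed set $E$ of strategies is \emph{neutral} if $\pi$ is constant on $E\times E$.

\begin{lemma}\label{Ltrap}
Let $E$ be neutral, let $J$ be a closed set disjoint from $E$, and let $e\in\Delta(E)$ satisfy $\pi(j,e)<\pi(e,e)$ for all $j\in J$. Every $\mu\in\Delta(E\cup J)$ close enough to $e$ converges, exponentially fast in total variation, to a point of $\Delta(E)$ which depends continuously on $\mu$. A member of $E$ with positive initial frequency has positive limiting frequency.
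\end{lemma}

\begin{proof}
In a neighbourhood of $e$ all members of $J$ have growth rate at most $-c$. Members of $E$ have growth rate $O(x_J)$. So the speed of the trajectory in total variation is $O(\mu(J)e^{-c\tau})$ while it remains in this neighbourhood. If it starts close enough to $e$ it never leaves, and the convergence is uniform in $\mu$. The last assertion holds because the growth rates on $E$ are integrable.
\end{proof}

Next we show that trajectories separate slowly near a neutral set. Let $x$ be a trajectory with finite support $S$. Let $y$ be one with finite support containing $S$, and let $w$ be its mass outside $S$. Put
\begin{equation}\label{v}
\ell_i=\log(y_i/x_i),\qquad v=\max_{i,j\in S}(\ell_i-\ell_j).
\end{equation}

\begin{lemma}\label{Lslow}
Let $E\subset S$ be nonempty and neutral. For every $\theta>0$ there are $\eta,K>0$, independent of $x$ and $y$, such that if $x_{S\setminus E}\le\eta$ and $v\le1$ on $[\tau_0,\tau]$, then
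\[
v(\tau)\le Ke^{\theta(\tau-\tau_0)}v(\tau_0)+K\int_{\tau_0}^\tau e^{\theta(\tau-u)}w(u)\,du .
\]
\end{lemma}

\begin{proof}
Define $v_E$ like $v$, with $i,j\in E$. Let $\tilde y$ be $y$ conditioned on $S$. Then $\|y-\tilde y\|_1=2w$ and $|\tilde y_l-x_l|\le2vx_l$. Comparing also the two distributions conditioned on $E$, we get
\[
\sum_{l\notin E}|\tilde y_l-x_l|\le2\eta v,\qquad \sum_{l\in E}|\tilde y_l-x_l|\le2\eta v+2v_E .
\]
The derivative of $\ell_i-\ell_j$ is $\sum_l[\pi(i,l)-\pi(j,l)](y_l-x_l)$. If $i,j\in E$, the terms with $l\in E$ vanish. Hence, almost everywhere,
\[
\dot v_E\le K_0(\eta v+w),\qquad \dot v\le K_0(v_E+\eta v+w),
\]
where $K_0$ depends only on $\pi$. For $\eta\le1$ the function $f=v_E+\sqrt\eta\,v$ satisfies $\dot f\le2K_0\sqrt\eta\,f+2K_0w$. Choose $2K_0\sqrt\eta\le\theta$ and apply Gronwall's inequality.
\end{proof}

\begin{lemma}\label{Lcapture}
Let $x$ have finite support $S=F\cup J$, where $F$ is neutral and $J=S\setminus F$ is transient. Let $E$ be a finite neutral set disjoint from $S$. Suppose that $\pi$ is constant on $E\times F$ and on $F\times E$, with
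\[
\pi(E,F)>\pi(F,F),\qquad \pi(E,E)>\pi(F,E).
\]
Let $e$ have support $E$, and suppose that $\pi(j,e)<\pi(e,e)$ for all $j\in S$. Then arbitrarily close to $x(0)$ there is a population with support $S\cup E$ which converges to $e$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a small closed ball about $e$ in the relative interior of $\Delta(E)$, inside the neighbourhood given by Lemma \ref{Ltrap}. For $f\in\mathcal B$, let $y$ be the trajectory with $y(T)=(1-\varepsilon)x(T)+\varepsilon f$. In the notation (\ref{v}) we have $v(T)=0$ and $w=y_E$.

Put $2\delta=\pi(E,F)-\pi(F,F)$. Take $\eta$ and $K$ from Lemma \ref{Lslow}, for the neutral set $F$ and $\theta=\delta/2$. Choose $w_1<\delta/(2K)$ so small that $\dot w\ge\delta w$ whenever $w,y_J\le w_1$. Take $\varepsilon<w_1$, and $T$ so large that $x_J\le\min\{\eta,w_1/3\}$ from time $T$ on. As long as $v\le1$ and $w\le w_1$, we have $y_J\le3x_J$ and $\dot w\ge\delta w$. Lemma \ref{Lslow} then gives $v\le2Kw/\delta<1$. These bounds therefore hold until the finite time $T'$ at which $w=w_1$.

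It follows that $y_J(T')$ and $\int_T^{T'}y_J$ tend to zero as $T\to\infty$, uniformly in $\varepsilon$ and $f$. Only members of $J$ affect the ratios within $E$. So $y(T')$ is within $o(1)$ of a population $(1-w_1)g+w_1f$ with $g\in\Delta(F)$. The trajectory of the latter runs along a segment to $f$, at a rate independent of $g$ and $f$.

Apply continuity of the flow over a fixed time, and then Lemma \ref{Ltrap}. We find that $y$ converges to a point $\Phi(f)\in\Delta(E)$, that $\Phi$ is continuous, and that $\Phi(f)-f\to0$ uniformly as $T\to\infty$. Fix a large $T$. Then $f\mapsto e+f-\Phi(f)$ maps $\mathcal B$ into itself, and Brouwer's theorem gives an $f$ with $\Phi(f)=e$. Finally, $y(0)\to x(0)$ as $\varepsilon\to0$, uniformly in $f$.
\end{proof}

\begin{lemma}\label{Ljoin}
Let $E^-,E^+$ be finite neutral sets, either disjoint or equal, and let $e^\pm$ have support $E^\pm$. Let $S^-,S^+$ be finite sets, possibly empty, disjoint from each other and from $E^-\cup E^+$. Suppose the following.
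\begin{itemize}
\item A trajectory $y$ with support $E^-\cup E^+$ tends to $e^\pm$ as $\tau\to\pm\infty$.
\item Trajectories $x^\pm$ with supports $S^\pm\cup E^\pm$ tend to $e^\pm$ as $\tau\to\mp\infty$.
\item Against $e^-$, members of $S^-$ earn less than $\pi(e^-,e^-)$, and members of $S^+\cup(E^+\setminus E^-)$ earn more.
\item Against $e^+$, members of $S^+$ earn more than $\pi(e^+,e^+)$, and members of $S^-\cup(E^-\setminus E^+)$ earn less.
\end{itemize}
Then there are populations $\xi_T$ on the union of the four sets such that $\varphi_{\pm T}\xi_T\to x^\pm(0)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
By Lemma \ref{Ltrap} the four limits are approached exponentially fast, with a common rate $c$ which we now fix. Write $g_j(y)=\pi(j,y)-\pi(y,y)$. Let $\Lambda\ge c$ bound all the $|g_j|$ and the Lipschitz constant of the vector field. Put $\lambda=c/(6\Lambda)$ and $a=\lambda T$. For $j\in S^\pm$ define
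\[
b_j=x_j^\pm\big(\mp(T-a)\big)\exp\Big(-\int_0^{\pm a}g_j(y(u))\,du\Big)=O\big(e^{-c(T-a)+\Lambda a}\big).
\]
Let $\xi_T$ be $y(0)+b$, normalized, and let $\xi(\tau)$ be its trajectory. By symmetry it is enough to show that $\xi(T)\to x^+(0)$.

On $[0,a]$, Gronwall's inequality gives $\xi-y=O(e^{-c(T-a)+2\Lambda a})=O(e^{-cT/2})$. By the choice of $b_j$,
\[
\xi_j(a)/x_j^+(a-T)=1+O(Te^{-cT/2})\qquad(j\in S^+).
\]
Also, both $\xi(a)$ and $x^+(a-T)$ are within $O(e^{-c\lambda T})$ of $e^+$. Compare $\xi(\tau)$ with $x^+(\tau-T)$ as in (\ref{v}), so that $w$ is the frequency of $S^-\cup(E^-\setminus E^+)$. We have shown that $v(a)$ and $w(a)$ are $O(e^{-c\lambda T})$.

Take $\eta$ from Lemma \ref{Lslow}, for the set $E^+$ and $\theta=c\lambda/2$. Near $e^+$ the frequency $w$ does not increase. Choose $T_0$ and $\eta'\in(0,1)$, independent of $T$, with the following properties for $\tau\le T-T_0$: the mass of $x^+(\tau-T)$ outside $E^+$ is at most $\eta$, and $v,w\le\eta'$ implies $\dot w\le0$. On $[a,T-T_0]$, as long as $v,w\le\eta'$, we get $w\le w(a)$ and
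\[
v\le Ke^{\theta T}\big(v(a)+w(a)/\theta\big)=O(e^{-c\lambda T/2}).
\]
For large $T$ these bounds therefore hold on the whole interval. Thus $\xi(T-T_0)\to x^+(-T_0)$, and the result follows from the continuity of $\varphi_{T_0}$.
\end{proof}

\section*{Appendix B}

We prove Theorem \ref{T1}(a). We may assume that $\U$ and $\V$ restrict only the plans for the first $N$ rounds, where $N\ge1$.

\medskip\noindent\textit{The two ends.} Let $S^-$ consist of all strategies with an arbitrary plan for the first $N$ rounds which afterwards play $D$ unconditionally, except for a $C$ in round $N+2$. Define $S^+$ in the same way with $C$ and $D$ exchanged. There are populations in $\U$ with support $S^-$, and populations in $\V$ with support $S^+$.

Let $F^-$ be the members of $S^-$ which defect at $d_0,\dots,d_{N-1}$. This set is neutral. Replacing the $C$ in round $N+2$ by $D$ changes all payoffs within $S^-$ by the same constant, and so does not change the dynamics. By Lemma \ref{Ldefect}, the set $S^-\setminus F^-$ is transient on every trajectory with support $S^-$.

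Now reverse time and exchange the names $C$ and $D$. This gives the compulsory game with payoffs $-s>-p>-r>-t$, which we call the \emph{reversed game}. Let $F^+$ be the members of $S^+$ which are not the first to defect in the first $N$ rounds. Then $F^+$ is neutral, and $S^+\setminus F^+$ is transient in reversed time on every trajectory with support $S^+$.

\medskip\noindent\textit{The equalizers.} Since $\beta>\beta_c$, the numbers
\[
\alpha=\frac{(1-\beta)(t-r)}{\beta(r-p)},\qquad \gamma=\frac{(1-\beta)(p-s)}{\beta(r-p)}
\]
lie in $(0,1)$. Consider the random rule which, after the outcomes $CC$, $CD$, $DC$, $DD$, cooperates with probabilities $1$, $1-\alpha$, $\gamma$, $0$. Put $\psi_n=r$ if it cooperates in round $n$, and $\psi_n=p$ otherwise. For each of the four outcomes of round $n$, the opponent's payoff $u_n$ satisfies
\[
\psi_n=(1-\beta)u_n+\beta\,\mathbb E[\psi_{n+1}\mid\text{rounds }0,\dots,n].
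\]
Suppose that the probability of cooperating after each nonempty history $h$ is changed by $\delta_h$. Summing over $n$, we find that any opponent earns
\begin{equation}\label{equal}
\psi_0+(r-p)\sum_h\beta^{|h|}\,\mathbb P(h)\,\delta_h ,
\end{equation}
where $\mathbb P(h)$ is the probability of $h$ under the changed rule. We make three changes, the first involving a small $\delta>0$.
\begin{itemize}
\item[(i)] For histories of length one, $\delta_{DC}=\delta$ and $\delta_{CD}=-\delta$.
\item[(ii)] If rounds $N+1,N+2$ were $DD,DC$, defect in round $N+3$.
\item[(iii)] If rounds $N+1,N+2$ were $CC,CD$, cooperate in round $N+3$.
\end{itemize}
Making independent choices at all histories turns the rule into a population of pure strategies, against which the payoffs are the same. Call this population $\hat e^-$ if the first move is $D$, and $\hat e^+$ if it is $C$. The supports $\hat E^\pm$ are disjoint. Their members repeat their move after $CC$ or $DD$. Thus $\hat E^-$ is neutral with payoff $p$, and $\hat E^+$ is neutral with payoff $r$.

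An opponent from $\hat E^\pm$ never sets off (ii) or (iii). By (\ref{equal}), with $\delta'=\beta(r-p)\delta$, every member of $\hat E^+$ earns $p+\delta'$ against $\hat e^-$. Every member of $\hat E^-$ earns $r-\delta'$ against $\hat e^+$. So the open segment from $\hat e^-$ to $\hat e^+$ is a trajectory, traversed in that direction.

An opponent from $S^-$ never sets off (iii). It defects in round $N$, so the rule defects in round $N+1$ with probability at least $\alpha$, and then (ii) is set off. Likewise an opponent from $S^+$ never sets off (ii), and sets off (iii) with probability at least $\gamma$. We have $\delta_h=-\gamma$ in (ii) and $\delta_h=\alpha$ in (iii). Fix $\delta$ small enough. Then, against either of $\hat e^\pm$, all members of $S^-$ earn less than the residents and all members of $S^+$ earn more.

Take a population $y(0)$ with finite support $E^-\cup E^+$, where $E^\pm\subset\hat E^\pm$, close to the midpoint of the segment. Use continuity of the flow and Lemma \ref{Ltrap} in both directions of time. The trajectory $y$ tends, as $\tau\to\pm\infty$, to populations $e^\pm$ with supports $E^\pm$, which are as close to $\hat e^\pm$ as we wish. The strict inequalities above therefore persist. This verifies all the hypotheses of Lemma \ref{Ljoin} except the existence of $x^\pm$.

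\medskip\noindent\textit{The connection.} By (ii), any two members of $E^-\cup F^-$ play $DD$ in every round other than $N+2$. In that round members of $E^-$ defect and members of $F^-$ cooperate. Lemma \ref{Lcapture} applies, and gives a trajectory $x^-$ with $x^-(0)\in\U$ which converges to $e^-$. In reversed time, (iii) and the same lemma give $x^+$ with $x^+(0)\in\V$. By Lemma \ref{Ljoin}, for all large $T$ the population $\varphi_{-T}\xi_T$ lies in $\U$ and is carried into $\V$ in time $2T$.

The trajectory $x^-$ converges to mutual defection. To obtain full cooperation, apply Lemma \ref{Ljoin} with $S^+$ empty and $x^+\equiv e^+$, followed by Lemma \ref{Ltrap}. \qed

\section*{Appendix C}

We prove Theorem \ref{T2}(a). Players who leave early never reach a marked late round, so the argument of appendix B does not remove them. Instead we establish cooperation after $N$ rounds of mutual defection, and then move its start forward one round at a time.

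Assume that $\U$ restricts only the plans for the first $N\ge1$ rounds. A strategy \emph{stops by round $M$} if it chooses $B$ at all histories of length at least $M$. It is \emph{finite} if it does so for some $M$. Let $O_k$ be the strategies which use $(d_k,B)$, and $L_k$ those which use $(d_k,C)$ or $(d_k,D)$. We have partitions
\[
\Sigma=O_0\cup L_0,\qquad L_k=Z_k\cup O_{k+1}\cup L_{k+1}.
\]
Two members of $L_k\cup O_k$ earn the same against any opponent in $O_0\cup\dots\cup O_k$.

\medskip\noindent\textit{Solitude.} Take a population in $\U$ whose support consists of all strategies which stop by round $N$. Every $Z_k$ is transient by Lemma \ref{Ldefect}. Put $A=O_1\cup\dots\cup O_N$. Members of $A$ earn less than $z$ against each other, since $p<z$. Comparison with a member of $O_0$ in (\ref{ratio}) gives $x_A\le Ke^{-cX_A}$. Whether or not $A$ is transient, $x_A\to0$. So the trajectory tends to solitude.

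\medskip\noindent\textit{Uniform bounds.} We shall add new strategies, and need bounds on $X_{Z_k}(\infty)$ which survive these additions. Let $G_M$ be the following way of continuing play: cooperate until round $M$ is reached or an outcome other than $CC$ has occurred, and then break up. We use two kinds of closed set.
\begin{itemize}
\item $\Omega$ consists of the strategies outside $L_N$, together with those which follow $G_M$ from $d_N$ for some $N<M\le\infty$.
\item $H_k$ consists of the members of $\Omega$ which, for all $j<k$, choose $D$ at $d_j$ and $B$ at $(d_j,DC)$.
\end{itemize}
For $k\le N$ the finite strategies are dense in $H_k$. Call a set of strategies \emph{saturated} if it contains $\sigma^h$ whenever it contains a $\sigma$ which uses $(h,C)$ with $h\in\T_0\cup\dots\cup\T_{N-1}$. This operation preserves both membership of $H_k$ and the property of stopping by round $M$. So any finite set of finite strategies in $H_k$ lies in a saturated set of the same kind.

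We construct measures $\nu_k$ of mass less than one, whose supports are finite saturated sets of finite strategies. Each determines a compact set of populations
\[
P_k=\{\nu_k+\lambda\in\Delta(\Sigma):\ \lambda\ge0\text{ is carried by }H_k\}.
\]
We also construct nonempty sets $\U\supset\U_0\supset\dots\supset\U_N$, with $\U_k$ relatively open in $P_k$, such that
\begin{equation}\label{bounded}
X_{Z_0}(\infty),\dots,X_{Z_{k-1}}(\infty)\ \text{ are bounded on }\U_k .
\end{equation}
Start with $\nu_0=0$ and $\U_0=\U\cap\Delta(\Omega)$. Given $\U_k$ with $k<N$, choose $\nu_k+\lambda\in\U_k$ such that the support of $\lambda$ is a finite saturated set of finite strategies. Put $\nu_{k+1}=\nu_k+(1-\varepsilon)\lambda$, with $\varepsilon>0$ so small that $P_{k+1}\subset\U_k$.

No member of $H_{k+1}$ uses $(h,C)$ with $h\in\T_k$. Hence Lemma \ref{Ldefect} shows that $X_{Z_k}(\infty)$ is finite throughout $P_{k+1}$. It is a lower semicontinuous function of the initial population, because $Z_k$ is open and closed. By Baire's theorem it is bounded on some nonempty relatively open set $\U_{k+1}\subset P_{k+1}$. This completes the construction.

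\medskip\noindent\textit{Replacing a resident.} From now on all populations have finite support. Suppose that the initial population lies in $\U_k$ and that some $\sigma\in L_k$ is present. Then $L_k$ is not transient. For otherwise, let $j\le k$ be least such that $L_j$ is transient. By (\ref{bounded}), all non-transient strategies lie in $O_0\cup\dots\cup O_j$, and one of them, $\rho$, lies in $O_j$. By (\ref{ratio}) the ratio $x_\sigma/x_\rho$ is bounded away from zero, which is a contradiction.

Say that $R\in L_k$ \emph{prevails in $L_k$} if it is present, and every other $\sigma\in L_k$ which is present is transient and has $\pi(\sigma,R)<\pi(R,R)$. To \emph{add} a strategy $R'\in H_k$ to $\nu_k+\lambda\in\U_k$ means to transfer a small fraction $\varepsilon$ of $\lambda$ to $R'$. The population remains in $\U_k$.

\begin{lemma}\label{Lnext}
Suppose that $R$ prevails in $L_k$ for a population in $\U_k$. Let $R'\in H_k\cap L_k$ be absent. Suppose that $\pi(R',R)\ge\pi(R,R)$, and that $\pi(\sigma,R')<\pi(R',R')$ for every $\sigma\in L_k$ which is present. If $R'$ is added with $\varepsilon$ small enough, it prevails in $L_k$.
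\end{lemma}

\begin{proof}
Let $J$ be the members of $L_k$ originally present, other than $R$. Let $K_1$ be the original value of $X_J(\infty)$. Put $a=\pi(R',R)-\pi(R,R)\ge0$ and $a'=\pi(R',R')-\pi(R,R')>0$. As long as $X_J\le K_1+2$, equations (\ref{ratio}) and (\ref{bounded}) give, for $\sigma\in J$,
\begin{align*}
\log(x_{R'}/x_R)&=\log\varepsilon+aX_R+a'X_{R'}+O(1),\\
\log(x_\sigma/x_R)&\le-2cX_R+KX_{R'}+O(1),\\
\log(x_\sigma/x_{R'})&\le-\log\varepsilon-(a+2c)X_R-2cX_{R'}+O(1),
\end{align*}
with constants independent of small $\varepsilon$. We deduce that
\begin{equation}\label{junk}
x_J\le K(x_R+x_{R'})e^{-c(X_R+X_{R'})}.
\end{equation}
If $X_{R'}\le1$, this follows from the second line. If $X_{R'}>1$, use the first line to integrate $x_{R'}$ up to the time when $X_{R'}=1$. This gives $1\le K\varepsilon X_Re^{aX_R}$ at that time and at all later times. Thus $-\log\varepsilon-aX_R\le cX_R+O(1)$, and (\ref{junk}) follows from the third line.

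Originally $R$ is not transient. Choose $T$ so that $Kc^{-1}e^{-cX_R(T)}<1$ on the original trajectory, with the constants of (\ref{junk}). For small $\varepsilon$ this still holds, and $X_J(T)\le K_1+1$. By (\ref{tail}) and (\ref{junk}), $X_J$ never reaches $K_1+2$, so $J$ is transient. The first line now gives $x_R\le K\varepsilon^{-1}x_{R'}e^{-a'X_{R'}}$ for all $\tau\ge0$, so $R$ is transient too.
\end{proof}

\noindent\textit{Bringing cooperation forward.} We prove the following statement for $k=N,\dots,0$.

\smallskip
\noindent$(I_k)$ There are a population in $\U_k$ and an $M>k$ such that all strategies present stop by round $M$, some $R\in H_k$ prevails in $L_k$, and $R$ cooperates with itself in rounds $k,\dots,M-1$.
\smallskip

For $k=N$, take a population in $\U_N$ made up of finitely many finite strategies. Choose $M>N$ so that they all stop by round $M-1$. Add a strategy $R\in H_N$ which follows $G_M$ from $d_N$ and stops by round $M$. Compared with any other $\sigma\in L_N$ which is present, $R$ earns at least as much against all members of $L_N$ present, and strictly more against $R$. So $x_\sigma\le Kx_Re^{-cX_R}$, and $R$ prevails.

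Assume $(I_{k+1})$. We first check that $R$ also prevails in $L_k$. Members of $Z_k$ are transient by (\ref{bounded}). From round $k$ they earn $s$ followed by $z$ against $R$, which is less than $R$ earns. A member $\sigma$ of $O_{k+1}$ also earns less than $R$ against $R$. It earns the same as $R$ against every other non-transient strategy. So $x_\sigma\le Kx_Re^{-cX_R}$, and $\sigma$ is transient.

We now replace $R$ by a strategy $R'$ which rewards cooperation in round $k$. First, let $R'$ cooperate with itself for one round more than $R$ does. Let $\psi\in(z,r)$ be its normalized payoff against itself from round $k+1$. Put
\[
\psi^*=\psi+(1-\beta)(p-s)/\beta .
\]
An opponent who cooperates at $d_k$ beats the payoff $\pi(R',R')$ if its payoff from round $k+1$ exceeds $\psi^*$, and falls short of it if that payoff is below $\psi^*$. By (\ref{C2}), $\psi^*\in(z,t)$.

There is an unconditional sequence of moves, starting in round $k+1$, against which permanent defection is worth $\psi^*$, and has a value in $(z,t)$ from every later round. To construct it, suppose that the value required from some round is $\chi\in(z,t)$. If $\chi>(1-\beta)t+\beta z$, play $C$ and require $(\chi-(1-\beta)t)/\beta$ from the next round. Otherwise play $D$ and require $(\chi-(1-\beta)p)/\beta$. In both cases the new value lies in $(z,t)$; in the second this uses $p<z$ and (\ref{C2}).

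The sequence contains infinitely many moves $D$, because all the values are below $t$. Change one of these, in a round after $M$, to $C$. Then choose a still later round $M_1$ such that defecting until round $M_1$ and then separating is worth more than $\psi^*$. After $(d_k,DC)$, let $R'$ follow the changed sequence and break up in round $M_1$. In all other respects $R'$ agrees with $R$, so $R'\in H_k$.

We have $\pi(R',R)=\pi(R,R)<\pi(R',R')$. The members of $L_k\setminus Z_k$ which are present earn the same against $R'$ as against $R$. The members of $Z_k$ which are present stop by round $M$, before the change in the sequence. They earn at most the defector's payoff until they leave, and then exchange a value above $z$ for $z$. So they obtain less than $\psi^*$. By Lemma \ref{Lnext} we can add $R'$ so that it prevails in $L_k$.

Next define $Q\in H_k$, which cooperates at $d_k$. After $(d_k,CD)$ it defects until round $M_1$ and then breaks up. After $(d_k,CC)$ it follows $G_{M_2}$, where $M_2>M_1$. It chooses $B$ wherever its move is still unspecified. By construction $\pi(Q,R')>\pi(R',R')$.

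Let $\sigma\in L_k$ be present, and consider its play against $Q$ from round $k$. It departs from mutual cooperation by round $M_1$, and from that point earns at most $(1-\beta)t+\beta z$. This is less than $r$ by (\ref{C1}). So its payoff from round $k$ is less than $r$, and does not depend on $M_2$. The corresponding payoff of $Q$ against itself tends to $r$ as $M_2\to\infty$. For every sufficiently large $M_2$, Lemma \ref{Lnext} lets us add $Q$ so that it prevails in $L_k$. This proves $(I_k)$.

\medskip\noindent\textit{The equalizer.} Consider the trajectory $x$ and the strategy $Q$ obtained for $k=0$. Let $J$ be the set of all other strategies present. The argument used for $O_{k+1}$ applies to $O_0$. Thus all members of $J$ are transient and earn less than $Q$ against $Q$.

By (\ref{C1}) the number $\alpha_z=(1-\beta)(t-r)/(\beta(r-z))$ lies in $(0,1)$. Consider the rule which always cooperates, except that immediately after a defection by the partner it breaks up with probability $\alpha_z$. We have
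\[
r=(1-\beta)t+\beta[(1-\alpha_z)r+\alpha_zz].
\]
As in (\ref{equal}), an opponent who never breaks up earns exactly $r$. Breaking up in round $n$, when the rule would have stayed, costs $\beta^n(r-z)$. So every member of $J$ earns less than $r$, while $Q$ earns $q=r-\beta^{M_2}(r-z)$. The set $J$ was fixed before the last choice of $M_2$. We may therefore assume that all its members earn less than $q$ against the rule.

Choose $N'>M_2$ so large that $\V$ contains a population with support $S^+$. Here $S^+$ and $F^+$ are defined as in appendix B, with $N'$ in place of $N$. Change the rule so that it never leaves in response to a defection in round $N'+2$. The payoffs of $Q$ and of the members of $J$ are unaffected, and every member of $S^+$ now earns more than $r$.

The rule again defines a population of pure strategies, which shows full cooperation. Approximate it by a population $f$ whose support $E$ is a finite subset of its own, so closely that the strict inequalities persist. The set $E$ is neutral, and
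\[
\pi(E,Q)=\pi(Q,E)=\pi(Q,Q)=q<r=\pi(E,E).
\]
Let $x^-$ be the trajectory with $x^-(T)=(1-\varepsilon)x(T)+\varepsilon f$. In a neighbourhood of the segment from $Q$ to $f$, all members of $J$ have growth rate at most $-c$. Only members of $J$ affect the ratios within $E$. For large $T$, therefore, $x^-$ stays in this neighbourhood after time $T$, and $\int_T^\infty x^-_J=O(x_J(T))$, uniformly in $\varepsilon$. The distribution within $E$ converges to some $e$ with support $E$, which is as close to $f$ as we wish.

By (\ref{ratio}) we have $x^-_Q\le Kx^-_Ee^{-(r-q)X^-_E}$, so $Q$ is transient. Hence $x^-$ converges to $e$, which shows full cooperation. For small $\varepsilon$ we have $x^-(0)\in\U$.

Finally, any two members of $E\cup F^+$ play $CC$ in every round other than $N'+2$. In that round members of $E$ cooperate and members of $F^+$ defect. Lemma \ref{Lcapture}, in reversed time, gives a trajectory $x^+$ with support $S^+\cup E$ and $x^+(0)\in\V$ which tends to $e$ as $\tau\to-\infty$. Apply Lemma \ref{Ljoin} with $S^-=J\cup\{Q\}$, $E^-=E^+=E$ and $y\equiv e$. \qed

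\section*{Appendix D}

We prove part (b) of both theorems. Suppose that a trajectory with full support has a limit point $\nu$ with support $\So$. In the compulsory game full support is automatic, since supports cannot grow. The set $L_0$ of strategies which associate in round $0$ is not transient. Let $b_\tau$ be the restriction of the measure $X(\tau)$ to $L_0$, normalized. Up to an additive constant,
\[
U_\tau=X_{L_0}(\tau)\,\pi(\cdot,b_\tau).
\]
Take a sequence of times along which $\mu_\tau\to\nu$ and $b_\tau\to b$. If $\sigma$ is not a best reply to $b$, then by (\ref{RD}) the mass of some neighbourhood of $\sigma$ tends to zero along this sequence. So every member of $\So$ is a best reply to $b$.

Consider a history $h$ such that, with positive $b$-probability, the partner uses $(\bar h,C)$ or $(\bar h,D)$. Condition on this event. All continuations from $h$ which never break up have the same normalized value $\psi(h)$. Also $\psi(h)\ge m$, since retreat is available. Let $\psi^*$ be the supremum of these values. If the partner cooperates at $h$ with conditional probability $q$, then
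\[
\psi(h)=(1-\beta)[qr+(1-q)s]+\beta\psi_C=(1-\beta)[qt+(1-q)p]+\beta\psi_D ,
\]
where the expected continuation values $\psi_C,\psi_D$ lie in $[m,\psi^*]$. Let $\psi(h)\to\psi^*$ along a sequence on which $q$ converges. In the limit,
\[
qr+(1-q)s\ \ge\ \psi^*\ \ge\ (1-\beta)[qt+(1-q)p]+\beta m .
\]
The difference between the outer terms is affine in $q$, and is negative at $q=0$. It must therefore be nonnegative at $q=1$, which means that $\beta(t-m)\ge t-r$. This proves Theorem \ref{T2}(b).

In the compulsory game all strategies earn the same against $b$, so they are also all best replies in the reversed game. The same calculation there gives $\beta(r-s)\ge p-s$. Hence $\beta\ge\beta_c$. Since mixing would produce a trajectory with every population as a limit point, this proves Theorem \ref{T1}(b). \qed

\end{document}
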